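# Averaged Margins Determine the Complexity of Precision at the Top

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing precision among the top $k$ items of a list (prec@k) is intractable in general, so guarantees for it rest on margin conditions. Kar, Narasimhan and Jain (2015) introduced three such conditions and gave perceptron algorithms for two of them. Their work leaves open which conditions make the problem tractable, and how much precision can be recovered under the others.

We answer both questions for every monotone condition on the margins of the positives over the best negative. Each condition has an *index* $j^*$, determined by the averaged margins that it implies. An efficient algorithm fills $j^*$ positions without error and guesses the others. We prove that this is optimal, even though every instance has a perfect linear ranker.

Any improvement is NP-hard for rankers that are arbitrary functions of constantly many halfspaces. For ranking a population, we show that the same formula limits *all* polynomial-time learners, assuming that sparse noisy parities are hard. That proof constructs a function whose square is the indicator of even parity, but which is tightly sandwiched between polynomials of low degree.

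## 1 Introduction

In retrieval, anomaly detection and multi-label prediction, only the first few positions of a ranked list are inspected. A scoring function can then be perfect without being a good classifier. It must place $k$ relevant items above all irrelevant ones, and may put the other relevant items anywhere.

Kar, Narasimhan and Jain (2015) call this property the *weak margin*. At the other extreme is the *strong margin* of binary classification. Between the two they placed the *$(k,\gamma)$-margin*, which asks that the lowest scoring positives beat every negative on average. They obtained a convex surrogate and a perceptron under this averaged condition. For the weak margin they obtained a non-convex surrogate and no algorithm.

Their aim was to find properties of data that remove the intractability of prec@k. Infinitely many conditions lie between the averaged margin and the weak margin. One could bound the median of the positives, limit how far the worst one falls, or let the average be slightly negative. We determine what each such condition is worth to an efficient algorithm.

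### 1.1 Our Contributions

**A classification of margin conditions**: the index $j^*$ of a condition is the largest $j\le k$ for which it forces the averaged margin at rank $j$ to be non-negative. On lists of $n$ items with $n_-$ negatives, the optimal expected number of negatives in the top $k$ is
$$(k-j^*)\,\frac{n_-}{n-j^*}.$$
No other feature of the condition matters.

**Algorithms**: linear programming attains this value. A perceptron attains it online, up to an additive term independent of the horizon. Both work when the averaged margin is exactly zero, where the earlier mistake bound is vacuous.

**NP-hardness**: for every margin condition and every list size, beating this value is NP-hard, even with an arbitrary function of constantly many halfspaces. In particular, unless P = NP, a perfect linear ranker can be found efficiently if and only if $j^*=k$.

**Hardness for all learners**: in the population setting, the normalized formula is optimal among all polynomial-time learners, under the sparse noisy parity assumption. The hard distributions are noise-free: one linear scorer keeps every negative below its threshold and has perfect precision.

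**Paper Organization**: Section 2 fixes notation and Section 3 defines the index. Section 4 gives the algorithms. Sections 5 and 6 give the two lower bounds. Proofs are in the appendices.

### 1.2 Related Work

The closest work is Kar et al. (2015), which builds on the structural SVM of Joachims (2005). Bhattacharjee and Manwani (2019) use a similar averaged condition for partial labels. These papers show that particular conditions suffice. Ben-David et al. (2012) and Daniely et al. (2014) prove limits on convex surrogates and kernel methods for classification. Our lower bounds do not restrict the method of optimization.

Agnostic learning of halfspaces is NP-hard (Guruswami and Raghavendra, 2009; Feldman et al., 2012). In the noise-free setting, Khot and Saket (2011) prove hardness of learning two halfspaces with functions of constantly many halfspaces. Our NP-hardness proof uses the central limit argument of this line of work, and the subspace reduction of Guruswami et al. (2012) and Briët et al. (2015). Our addition is a test distribution that satisfies an arbitrary given margin condition on every batch.

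Lower bounds for unrestricted hypotheses are known for noisy halfspaces (Daniely, 2016; Diakonikolas and Kane, 2022) and for intersections of halfspaces (Tiegel, 2024; Patel and Vempala, 2026). These results do not control how far the misranked points fall on average, which is what the index measures. We use Daniely's device of encoding sparse parities by low-degree monomials. Our population model is related to the reliable learning model of Kalai et al. (2012).

Sandwiching polynomials come from pseudorandomness (Bazzi, 2009). Recent work shows that degree and smoothness are related differently above and below $L^2$ (Chen et al., 2026; arXiv:2612.36345). Lemma 12 is a phenomenon of this kind, and we prove it from scratch.

## 2 Problem Formulation and Notation

A *batch* consists of $n$ points in $\mathbb R^d$, of which $n_+$ are positive and $n_-\ge1$ are negative. Fix $1\le k\le n_+$. A *ranker* sees the points without their labels and selects $k$ of them, possibly at random. Its *loss* is the expected number of negatives selected.

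A vector $w$ gives each point $x$ the score $\langle w,x\rangle$. Subtract the largest negative score from all the positive scores and sort the results. This gives the *profile* of $w$ on the batch,
$$\pi_1\ge\pi_2\ge\dots\ge\pi_{n_+}.$$
The *averaged margin at rank $j$* is
$$A_j(\pi)=\frac{\pi_j+\dots+\pi_{n_+}}{n_+-j+1}.$$
It is non-increasing in $j$. We write $t_+=\max(t,0)$, and $W_1$ for the Wasserstein distance between laws on $\mathbb R$.

## 3 The Index of a Margin Condition

We ask two things of a margin condition. It should guarantee perfect precision, and improving the scores should never violate it.

**Definition 1 (Margin condition).** A *margin condition* is a non-empty set $\mathcal M$ of profiles with the following properties.

1. Every $\pi\in\mathcal M$ has $\pi_k>0$.
2. If $\pi\in\mathcal M$ and a profile $\pi'$ satisfies $\pi'\ge\pi$ coordinatewise, then $\pi'\in\mathcal M$.

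A vector *realizes* $\mathcal M$ on a collection of batches if its profile on each batch lies in $\mathcal M$.

We do not assume that $\mathcal M$ is convex, closed or invariant under scaling.

**Definition 2 (Index and value).** The *index* $j^*$ of $\mathcal M$ is the largest $j\in\{1,\dots,k\}$ such that $A_j(\pi)\ge0$ for all $\pi\in\mathcal M$. It is $0$ if there is no such $j$. The *value* of $\mathcal M$ is
$$\operatorname{val}(\mathcal M)=(k-j^*)\frac{n_-}{n-j^*}.$$

The three conditions of Kar et al. occupy the two ends of this scale.

| Condition | Definition | Index | Value |
|---|---|---|---|
| Strong $\gamma$-margin | $\pi_{n_+}\ge\gamma$ | $k$ | $0$ |
| $(k,\gamma)$-margin | $A_k(\pi)\ge\gamma$ | $k$ | $0$ |
| Weak $(k,\gamma)$-margin, $k<n_+$ | $\pi_k\ge\gamma$ | $0$ | $kn_-/n$ |

The last value is the loss of a random ranking. The transition between the two ends can be abrupt. Take two positives, one negative and $k=1$, with the condition $\pi_1>0$, $\pi_2\ge-\lambda\pi_1$. The value is $0$ for $\lambda\le1$ and $1/3$ for every $\lambda>1$.

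## 4 Linear Programming & Perceptron Algorithms

The constraint $A_{j^*}\ge0$ is convex in $w$. Satisfying it is not enough, since $w=0$ does so. However, a feasible vector can err in the top $j^*$ positions only through ties, and a generic feasible vector breaks enough of them. The same idea is used to solve linear inequalities together with disequalities (Jonsson and Bäckström, 1998).

> **Algorithm 1.** If $j^*=0$, skip to the random selection in step 4.
>
> 1. Let $\mathcal K$ be the set of $w$ whose profile has $A_{j^*}\ge0$ on every batch.
> 2. For each positive $x$ and negative $x'$ in a common batch, search for $w\in\mathcal K$ with $\langle w,x-x'\rangle\ge1$. Call the pair *separable* if one exists. Let $w_1,\dots,w_N$ be the solutions found.
> 3. Find $\lambda\in\{1,\dots,N^2+1\}$ such that $w=\sum_l\lambda^lw_l$ ties no separable pair.
> 4. On each batch, select the top $j^*$ points under $w$. Then select $k-j^*$ of the other points uniformly at random.

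**Theorem 3.** *Suppose some vector realizes $\mathcal M$ on a given collection of batches with rational entries. Then Algorithm 1 runs in polynomial time and has loss $\operatorname{val}(\mathcal M)$ on every batch.*

For a stream of batches, a quadratic feature map turns a zero averaged margin into a positive one.

**Theorem 4.** *Let $j^*\ge1$ and $m=n_+-j^*+1$. Suppose all points have norm at most $1$, and a unit vector realizes $\mathcal M$ with $\pi_{j^*}\ge\gamma>0$ on $T$ batches. Fill the top $j^*$ positions by running Perceptron@$j^*$-avg of Kar et al. on the features $(x,x\otimes x)$, and fill the rest at random. The total loss is at most*
$$T\cdot\operatorname{val}(\mathcal M)+\frac{40\,j^*m^2}{\gamma^4}.$$

Both theorems are proved in Appendix A.

## 5 NP-Hardness for Every Margin Condition

The algorithms guess $k-j^*$ positions although some linear scorer gets all of them right. We now show that this cannot be avoided.

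**Definition 5.** A *$q$-halfspace ranker* computes the signs, in $\{-,0,+\}$, of $q$ affine functions of the whole batch. It then selects $k$ positions from a distribution that depends arbitrarily on these signs.

With $q=\binom n2$, this class contains all linear scorers and the output of Algorithm 1.

**Theorem 6.** *Fix $n_+,n_-,k$, a margin condition $\mathcal M$ with $j^*<k$, an integer $q\ge\binom n2$ and $0<\epsilon<\operatorname{val}(\mathcal M)$. Given a list of batches, it is NP-hard to distinguish between the following cases.*

- **Yes**: *some vector realizes $\mathcal M$ on all batches.*
- **No**: *every $q$-halfspace ranker has average loss at least $\operatorname{val}(\mathcal M)-\epsilon$.*

**Corollary 7.** *Assume P $\ne$ NP. A linear scorer with zero loss can be found in polynomial time under $\mathcal M$ if and only if $A_k(\pi)\ge0$ for every $\pi\in\mathcal M$.*

The proof, in Appendix B, starts from a profile in $\mathcal M$ whose lowest $n_+-j^*$ positives have a negative mean. We occasionally raise a positive or lower a negative by a large amount, which cannot violate $\mathcal M$. These rare changes equalize the means of the two classes and dominate their covariances. A linear function that mixes many independent copies of such scores then reveals almost nothing about the labels.

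## 6 Hardness for All Learners

Theorem 6 restricts the form of the ranker. We now remove that restriction, in the normalized setting that Kar et al. use for their generalization bounds.

Fix rational $p,\kappa\in(0,1)$. Labeled points are drawn i.i.d. from a distribution on $[-1,1]^d\times\{0,1\}$ in which positives have mass $p$. The *prec@$\kappa$ loss* of a scoring function is the fraction of negatives in its top mass $\kappa p$, with ties broken at random. An *efficient learner* runs in time $\operatorname{poly}(d)$ and outputs any randomized scoring function computable in time $\operatorname{poly}(d)$. Its guarantee must hold with probability $2/3$.

Profiles now become laws. Let $\mu$ be a finitely supported law on $\mathbb R$, with rational atoms and weights, such that $\mu((0,\infty))>\kappa$.

**Definition 8.** A distribution is *$(\mu,\eta)$-separable* if there is a $w$ with $\|w\|\le d$ such that

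- $\langle w,x\rangle\le0$ for every negative $x$, and
- the law of $\langle w,x\rangle$ on positives is within $W_1$ distance $\eta$ of $\mu$.

For small $\eta$, such a $w$ has a weak margin and loss exactly zero.

Let $Q$ be the quantile function of $\mu$ and put $I(j)=\int_0^{1-j}Q(t)\,dt$. As before, let $j^*$ be the largest $j\in[0,\kappa]$ with $I(j)\ge0$, or $0$ if there is none. Define
$$\operatorname{val}(\mu)=\frac{\kappa-j^*}{\kappa}\cdot\frac{1-p}{1-pj^*}.$$

We use the sparse noisy parity assumption with inverse-polynomial noise. See Alekhnovich (2003), Applebaum et al. (2010) and Dao et al. (2023) for this family of assumptions.

**Assumption 9.** There are $c,\delta>0$ such that the following holds for every sufficiently large constant $K$. Draw a uniform secret $v\in\mathbb F_2^N$. A sample consists of uniform indices $i_1,\dots,i_K\in[N]$ and the bit $v_{i_1}+\dots+v_{i_K}$, flipped with probability $N^{-\delta}$. No $\operatorname{poly}(N)$-time algorithm distinguishes $N^{cK}$ such samples, with advantage $1/3$, from samples whose bits are independent and uniform.

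**Theorem 10.** *Fix $p,\kappa,\mu$ as above and $\epsilon>0$.*

1. *For some $\eta>0$, an efficient learner has loss at most $\operatorname{val}(\mu)+\epsilon$ on all $(\mu,\eta)$-separable distributions.*
2. *Under Assumption 9, for every $\eta>0$, no efficient learner has loss at most $\operatorname{val}(\mu)-\epsilon$ on all of them.*

For example, let $\kappa=1/4$ and let $\mu$ be uniform on $\{-1,1\}$. About half of the positives are separated from all negatives, by a margin comparable to the mean absolute score of the positives. Yet no efficient learner beats a random ranking by a constant.

The theorem also shows that the averaged margin cannot be relaxed below zero by any fixed amount.

**Corollary 11.** *Fix $\lambda>0$. Consider distributions on which some linear scorer gives every negative a score at most $0$, gives the top $\kappa$ fraction of positives scores at least $1$, and gives the other positives a mean score at least $-\lambda$. Under Assumption 9, there is a positive constant below which no efficient learner can guarantee its loss.*

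*Proof.* We may take $\lambda$ rational. Let $\mu$ have mass slightly above $\kappa$ at $2$ and the rest at $-\lambda/2$, so that $I(\kappa)<0$. Then $\operatorname{val}(\mu)>0$. For small $\eta$, every $(\mu,\eta)$-separable distribution is of the stated kind. ∎

The main difficulty in Theorem 10 is to hide the label from every efficient algorithm while keeping all negatives below the threshold and controlling the mean error on positives. The next lemma does this. Its polynomials are in the variables $z$, and their coefficients may depend on an auxiliary seed $\omega$.

**Lemma 12 (Sandwiched parity).** *For every $\zeta>0$ there is a $C$ such that the following holds for all $\epsilon\in(0,1/e)$. There are an integer $K$ with $\log(1/\epsilon)\le K\le C\log^C(1/\epsilon)$, a seed $\omega$ uniform on a finite set, and a function $g(z,\omega)$ of $z\in\{0,1\}^K$ with these properties.*

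1. *If $z$ has odd parity then $g=0$. If $z$ has even parity then $g$ is uniform on $\{-1,1\}$ over the choice of $\omega$.*
2. *There are real polynomials $P,E$ of degree at most $\zeta K$ with $|g-P|\le E$ everywhere and $\mathbb E_{z,\omega}E\le\epsilon$.*

Thus $g^2$ has the full degree $K$, while $g$ behaves like a polynomial of degree $\zeta K$. The lemma is proved in Appendix C and the theorem in Appendix D.

**Scope.** The slack $\eta>0$ on the positives is necessary. If $\eta=0$, transform each score $s$ to $s\prod_b(s-b)^2$, where $b$ ranges over the negative atoms of $\mu$. This is linear in polynomially many features and has a non-negative averaged margin. We do not determine the power of unrestricted rankers on batches of a fixed size.

## A Proofs from Section 4

Symbols introduced within an appendix are local to it. Here $j=j^*$, $m=n_+-j+1$, and $w^*$ realizes $\mathcal M$.

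### A.1 Proof of Theorem 3

The case $j=0$ is immediate, so let $j\ge1$. The sum of the $m$ smallest positive scores $s_i$ equals $\max_u\big(mu-\sum_i(u-s_i)_+\big)$, where $i$ ranges over the positives. Hence $\mathcal K$ is a convex cone described by a linear program of polynomial size, and it contains $w^*$.

For a separable pair, $\sum_l\lambda^l\langle w_l,x-x'\rangle$ is a nonzero polynomial in $\lambda$ of degree at most $N$. There are $N$ such pairs, so step 3 succeeds. The resulting $w$ lies in $\mathcal K$ and has polynomial bit length.

Suppose the profile of $w$ has $\pi_j\le0$ on some batch. Since $A_j\ge0$, we get $\pi_j=\dots=\pi_{n_+}=0$. So $m$ positives are tied with one negative $x'$. As $m+j>n_+$, one of them, say $x$, is among the top $j$ positives under $w^*$. Then $\langle w^*,x-x'\rangle>0$, so the pair is separable. This contradicts step 3.

The top $j$ points are therefore positive. Each of the $k-j$ random choices is negative with probability $n_-/(n-j)$. ∎

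### A.2 Proof of Theorem 4

We use the separable mistake bound of Kar et al. (2015, Section 4). If all points have norm at most $R$ and a unit vector has $A_j\ge\gamma'$ on all batches, then Perceptron@$j$-avg places at most $4jR^2/\gamma'^2$ negatives in the top $j$ in total.

The lifted points have squared norm at most $2$. The vector $(w^*,\frac12w^*\otimes w^*)$ has squared norm $5/4$. It replaces each score $s$ by $s+s^2/2$, which is increasing on $[-1,1]$.

If $\theta$ is the original top negative score, the new profile has entries $(1+\theta)\pi_i+\pi_i^2/2$. Its averaged margin at rank $j$ is at least $\gamma^2/(2m)$. So the perceptron makes at most $40jm^2/\gamma^4$ mistakes. The random positions cost at most $\operatorname{val}(\mathcal M)$ per batch. ∎

## B Proof of Theorem 6

### B.1 A Test Distribution

Write $j=j^*$. Since $j<k$, some $\pi\in\mathcal M$ has $A_{j+1}(\pi)<0$. By raising its entries slightly we may take $\pi$ rational. Put $m=-A_{j+1}(\pi)/2>0$.

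Positions $1,\dots,j$ are always positive. Call the other $n-j$ positions the *core*. Let $y$ be a uniformly random labeling of the core with $n_-$ negatives. Given $y$, draw a score vector $z\sim\nu_y$ as follows.

1. Give the first $j$ positions the scores $\pi_1,\dots,\pi_j$.
2. Give the core positives a uniformly random permutation of $\pi_{j+1},\dots,\pi_{n_+}$. Give the negatives the score $0$.
3. Independently with probability $m/M$, raise each core positive by $M$ and lower each negative by $M$. Here $M$ is a large integer.

Every outcome has profile at least $\pi$, and so satisfies $\mathcal M$. Every core coordinate has mean $-m$, whatever $y$ is. The covariance on the core is $\sigma^2I+\Sigma_y$, where $\sigma^2=m(M-m)$ and $\Sigma_y\succeq0$ does not depend on $M$.

### B.2 The Reduction

We use Smooth Label Cover (Guruswami et al., 2012), as stated in Theorem 2.1 of the arXiv version of Briët et al. (2015). An instance is a regular graph $(V,\mathcal E)$ with a map $\varphi_{e,v}:[L]\to[L']$ for each edge $e$ and endpoint $v$. A labeling $\ell:V\to[L]$ satisfies $e=uv$ if $\varphi_{e,u}(\ell(u))=\varphi_{e,v}(\ell(v))$.

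> For all $\zeta,\beta>0$ there are constants $L,L'$, and a constant $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies less than a $\zeta$ fraction of edges. This holds for instances in which:
>
> - for every $v$, any two distinct labels collide under $\varphi_{e,v}$ for at most a $\beta$ fraction of the edges at $v$;
> - every fibre of every $\varphi_{e,v}$ has size at most $t$;
> - every set of $\delta|V|$ vertices spans at least $(\delta^2/2)|\mathcal E|$ edges.

Let $H\subseteq\mathbb R^{V\times[L]}$ consist of the vectors $a=(a_v)$ such that, for each edge $e=uv$ and each $r\in[L']$,
$$\sum_{\ell\in\varphi_{e,u}^{-1}(r)}a_u(\ell)=\sum_{\ell\in\varphi_{e,v}^{-1}(r)}a_v(\ell).$$

To form a batch, choose $v$ and $y$ uniformly and draw $z^1,\dots,z^L$ independently from $\nu_y$. The point in position $i$ is the orthogonal projection onto $H$ of the vector that has $(z_i^1,\dots,z_i^L)$ in block $v$ and zeros elsewhere.

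Given $v$, all probabilities are fixed rationals. So we can list this distribution, with multiplicities, as $O(|V|)$ batches in polynomial time.

If $\ell$ satisfies all edges, then $w=(e_{\ell(v)})_v$ lies in $H$. Its score vector is $z^{\ell(v)}$, so it realizes $\mathcal M$.

### B.3 Soundness

Fix a small $\delta>0$, and take $\zeta=\delta^6/64$ and $\beta=\delta^6/(1024t^4)$. Call $v$ *regular* for $a$ if $\|a_v\|_\infty\le\delta\|a_v\|_2$.

**Claim.** *If every labeling satisfies less than a $\zeta$ fraction of edges, then each $a\in H$ has fewer than $\delta|V|$ irregular vertices.*

*Proof.* Suppose otherwise. For irregular $v$, put $\alpha_v=\|a_v\|_\infty$ and $B_v=\{\ell:|a_v(\ell)|\ge\alpha_v/(4t)\}$. Then $|B_v|\le16t^2/\delta^2$.

At most a $\delta^2/4$ fraction of all edges have a collision within $B_v$ at an irregular endpoint $v$. So at least a $\delta^2/4$ fraction join two irregular vertices and have no such collision. On such an edge, each fibre sum at an endpoint $v$ differs by at most $\alpha_v/4$ from the entry of largest magnitude in that fibre.

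Take such an edge $uv$ with $\alpha_u\ge\alpha_v$. The fibre containing the largest entry of $a_u$ has a sum of magnitude at least $3\alpha_u/4$. The matching fibre at $v$ has the same sum, so it contains an entry of magnitude at least $\alpha_v/2$.

Now label each irregular $v$ uniformly from $\{\ell:|a_v(\ell)|\ge\alpha_v/2\}$, a set of size at most $4/\delta^2$. The expected fraction of satisfied edges is at least $(\delta^2/4)^3=\zeta$, a contradiction. ∎

Consider a $q$-halfspace ranker on such an instance. All points lie in $H$. So, given $v$, its affine functions take the form
$$Y_h=b_h+\sum_{\ell=1}^L\sum_{i=1}^na_v^{h,i}(\ell)\,z_i^\ell,\qquad h=1,\dots,q,$$
with $a^{h,i}\in H$. All but a $qn\delta$ fraction of vertices are regular for all these vectors. Fix such a vertex $v$.

The mean of $Y$ does not depend on $y$. Put $\alpha_h^2=\sum_{i\in\text{core}}\|a_v^{h,i}\|_2^2$. If $\alpha_h=0$, then $Y_h$ is constant. Otherwise, given $y$, it has variance at least $\sigma^2\alpha_h^2$, and each of its $L$ independent centered summands is at most $C\delta\alpha_h$ in magnitude. Here $C$ depends only on $\pi$, $M$ and $n$.

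By the multivariate Lindeberg theorem, the law of the sign pattern of $Y$ is within $o(1)$, as $\delta\to0$, of that of a Gaussian with the same mean and covariance. This is uniform in the coefficients and in $L$. Indeed, any sequence has a subsequence along which the correlation matrices and standardized thresholds converge, the latter possibly to $\pm\infty$. Each limiting coordinate is standard normal, so the boundaries have measure zero.

Let $C_y$ be the covariance of $Y$, and let $C_0$ be the matrix obtained by setting $\Sigma_y=0$. Then
$$C_0\preceq C_y\preceq(1+\|\Sigma_y\|/\sigma^2)\,C_0 .$$
These matrices have the fixed dimension $q$. So the corresponding Gaussians are within $o(1)$ in total variation as $M\to\infty$.

Choose $M$ large and then $\delta$ small. The sign pattern is then within $\epsilon/(2k)$ in total variation of a pattern independent of $y$, and $qn\delta\le\epsilon/(2k)$.

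A selection independent of $y$ contains at least $k-j$ core positions, each negative with probability $n_-/(n-j)$. The loss always lies in $[0,k]$. Hence the average loss is at least $\operatorname{val}(\mathcal M)-\epsilon$. ∎

## C Proof of Lemma 12

Call $(P,E)$ a *sandwich* for a complex function $F$ if $|F-P|\le E$ everywhere. Its *error* is $\mathbb EE$. We use two rules. If $(P_j,E_j)$ is a sandwich for $F_j$, then $(\sum c_jP_j,\sum|c_j|E_j)$ is one for $\sum c_jF_j$. If also $|F_j|\le1$, then
$$\Big|\prod_jF_j-\prod_jP_j\Big|\le\prod_j(1+E_j)-1.\tag{1}$$

We will build a variable $Z$ with the same parity as $z$, and take $g=\cos(\pi Z/2)$. When $Z$ is the Hamming weight, $e^{i\theta Z}$ has a low-degree sandwich for small $\theta$. We show that folding independent copies of $Z$ and adding them enlarges this range of frequencies. We repeat until it contains $\pi/2$.

### C.1 Dominating a Product

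**Lemma 13.** *Let $u\ge0$ be a function on a finite probability space. Let $b\ge2$ be an integer dividing $N$, and put $U=\prod_{j=1}^Nu(z_j)$.*

1. *$U$ has an upper bound of mean $\|u\|_b^N$ that is a sum of functions of $N/b$ coordinates each.*
2. *If $\|u-1\|_1^{1/b}(1+\|u\|_b)\le1/4$, then $U$ has an upper bound of mean at most $3\|u\|_1^N$ that is a sum of functions of at most $2N/b$ coordinates each.*

*Proof.* Split the coordinates into $b$ equal blocks $B$ and write $u_j=u(z_j)$. By AM–GM, $U\le\frac1b\sum_B\prod_{j\in B}u_j^b$. This proves the first part.

For the second, put $\phi_S=\prod_{j\in S}(u_j-1)$. Expand $U=\sum_S\phi_S$ and group the large sets by their $N/b$ smallest elements. This gives
$$U=\sum_{|S|<N/b}\phi_S+R,\qquad R=\sum_{|S|=N/b}\phi_S\prod_{j>\max S}u_j .$$
By AM–GM again,
$$|R|\le R^*:=\sum_{|S|=N/b}|\phi_S|\cdot\frac1b\sum_B\prod_{j\in B\setminus S}(1+u_j)^b .$$
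Independence gives
$$\mathbb ER^*\le2^N\|u-1\|_1^{N/b}(1+\|u\|_b)^N\le2^{-N}\le\|u\|_1^N .$$
So $\sum_{|S|<N/b}\phi_S+R^*$ is the required bound. ∎

### C.2 One Folding Step

Fix $\zeta\le1/3$ and put $\theta_0=4^{-1/\zeta}$. Let $\chi$ be a smooth non-decreasing function equal to $0$ on $(-\infty,\theta_0/2]$ and to $1$ on $[\theta_0,\infty)$. For $0\le\tau\le2$ and $\theta\in[-\pi,\pi]$, define
$$W_\tau(\theta)=\zeta(1+\tau)+\chi(|\theta|-\tau),$$
and extend it periodically. These functions take values in $[\zeta,2]$. They are constant near $0$ and near $\pi$, so they are smooth functions of $\cos\theta$, uniformly in $\tau$. Also
$$\partial_\tau W_\tau=\zeta-|W_\tau'|.\tag{2}$$

Let $a$ be a large even integer. The frequencies of $\mathbb Z_{2a}$ are the multiples of $\pi/a$. The *fold* $|z|$ of $z\in\mathbb Z_{2a}$ is the absolute value of its representative in $(-a,a]$. Folding preserves parity.

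Given $W=W_\tau$, the *cost* of a character $\prod_je^{i\xi_jz_j}$ of $\mathbb Z_{2a}^N$ is $\sum_{j:\xi_j\ne0}W(\xi_j)$. The cost of a function is the largest cost in its Fourier expansion.

**Lemma 14.** *Let $a$ be large in terms of $\zeta$, and put $\Delta=\frac{\log a}{2\pi a}$ and $b=\lceil8/\zeta\rceil$. For every frequency $\theta$ and every multiple $N$ of $b$, the function $F=\prod_{j=1}^Ne^{i\theta|z_j|}$ has a sandwich of cost at most*
$$N\big(W(\theta)-\Delta|W'(\theta)|+O(1/a)\big)$$
*and error at most $C_1e^{-c_1N}$. The constant in $O(\cdot)$ depends only on $\zeta$. The constants $C_1,c_1>0$ do not depend on $N$.*

*Proof.* Let $f(z)=e^{i\theta|z|}$ and $v=W'(\theta)$. Put $Q=a^3$ and $m(\xi)=\lceil QW(\xi)\rceil$. For complex $\rho$ define
$$f_\rho(z)=\sum_\xi\hat f(\xi)\rho^{m(\xi)}e^{i\xi z},\qquad F_\rho=\prod_jf_\rho(z_j).$$
Norms are taken under the uniform probability measure. Note that $\|f_\rho\|_2=1$ when $|\rho|=1$.

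**Step 1: the mean cost.** The function $\frac12(f(z+1)+f(z-1))-f(z)\cos\theta$ is bounded and vanishes outside $\{0,a\}$. Its Fourier coefficients are $(\cos\xi-\cos\theta)\hat f(\xi)$. Hence
$$\sum_\xi|\hat f(\xi)|^2(\cos\xi-\cos\theta)^l=O(1/a)\qquad(l=1,2).$$
Taylor expansion of $W$ in the variable $\cos\xi$ gives
$$\bar m:=\sum_\xi|\hat f(\xi)|^2m(\xi)=Q\big(W(\theta)+O(1/a)\big).\tag{3}$$

**Step 2: the $L^1$ norm drops.** Write $f=1_+e^{i\theta z}+1_-e^{-i\theta z}$, where $1_+$ and $1_-$ are the indicators of $(0,a]$ and $(-a,0]$. For $|l|\le a$, their Fourier coefficients at $\pi l/a$ have modulus at most $1/(1+|l|)$. By the Hausdorff–Young inequality,
$$\|f_\rho\|_b\le C_b\qquad(|\rho|=1),\tag{4}$$
where $C_b\ge1$ depends only on $b$.

Let $\rho=e^{it/Q}$ with $|t|\le\delta a$, where $\delta>0$ will be small in terms of $\zeta$. Let $s$ be an integer nearest to $vt$. For $|x|\le\pi$,
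$$tW(\pm\theta+x)=tW(\theta)\pm sx+O(|x|+|t|x^2).$$
Rounding $QW$ to $m$ changes these phases by $O(a^{-2})$. So $f_\rho$ is close to
$$\tilde f(z)=e^{itW(\theta)}\big(1_+(z+s)e^{i\theta z}+1_-(z-s)e^{-i\theta z}\big).$$
More precisely, Parseval's identity gives
$$\varepsilon_t^2:=\|f_\rho-\tilde f\|_2^2=O\Big(a^{-4}+\sum_{l=1}^a\frac{\min\{1,(l/a)^2+t^2(l/a)^4\}}{l^2}\Big)=O\Big(\frac{1+\sqrt{|t|}}a\Big).$$

The two half-circles have moved in opposite directions. For small $\delta$ we have $|s|\le a/2$, so they overlap on a set of measure $\lambda=|s|/a$ and leave a hole of the same measure. On the hole $\tilde f=0$. Apply Cauchy–Schwarz separately off and on the hole:
$$\|f_\rho\|_1\le\sqrt{1-\lambda}+\varepsilon_t\sqrt\lambda\le1-\frac\lambda4+\varepsilon_t^2\le1-\frac{|vt|}{4a}+O\Big(\frac{1+\sqrt{|t|}}a\Big).\tag{5}$$

Outside the hole and the overlap, $|\tilde f|=1$. Thus $\||f_\rho|-1\|_1\le2\lambda+\varepsilon_t=O(\delta+a^{-1/4})$. Using (4), fix $\delta$ so small that, for large $a$, the function $u=|f_\rho|$ strictly satisfies the hypothesis of Lemma 13(2) on this arc.

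Define
$$\Psi(\rho)=\begin{cases}\log\|f_\rho\|_1&\text{if }|\arg\rho|\le\delta a/Q,\\ \log\|f_\rho\|_b&\text{otherwise.}\end{cases}$$
By continuity and Lemma 13, whenever $|\rho|$ is close enough to $1$ there is a function $U_\rho$ with
$$|F_\rho|\le U_\rho,\qquad\mathbb EU_\rho\le3e^{N\Psi(\rho)},\qquad\operatorname{cost}(U_\rho)\le4N/b\le\zeta N/2.\tag{6}$$

**Step 3: an analytic weight.** Write $\varphi=t/Q\in[-\pi,\pi]$. By (4), (5) and $\|f_\rho\|_1\le1$, we have $\Psi(e^{i\varphi})\le\beta(\varphi)$, where
$$\beta(\varphi)=\begin{cases}0&|t|<1,\\ -|vt|/(4a)+C_2\sqrt{|t|}/a&1\le|t|\le\delta a,\\ \log C_b&|t|>\delta a,\end{cases}$$
and $C_2$ depends only on $\zeta$. Since $2\varphi^2/\pi^2\le1-\cos\varphi\le\varphi^2/2$,
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{\beta(\varphi)}{1-\cos\varphi}\,d\varphi\le-\frac{Q|v|}{2\pi a}\int_1^{\delta a}\frac{dt}t+O(Q/a)=Q\big(-\Delta|v|+O(1/a)\big).\tag{7}$$

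The integrand is bounded and piecewise continuous. Choose a real trigonometric polynomial $\sigma$ that exceeds it everywhere by a positive constant, and whose mean $\bar\sigma$ exceeds the left side of (7) by at most $1$.

Let $h$ be the complex polynomial with $h(1)=0$ and $\operatorname{Re}h(e^{i\varphi})=(1-\cos\varphi)\sigma(\varphi)$. The Poisson formula gives $\operatorname{Re}h(r)/(1-r)\to\bar\sigma$ as $r\uparrow1$. So the radial derivative of $\operatorname{Re}h$ at $1$ is $-\bar\sigma$.

By (3) and (7), we can choose $D\ge\bar m+\bar\sigma+1$ with
$$D/Q=W(\theta)-\Delta|v|+O(1/a)\ge\zeta/2.$$
We claim that for some $r>1$ arbitrarily close to $1$, and some $c_1>0$,
$$\Psi(\rho)-\operatorname{Re}h(\rho)-D\log r\le-c_1\qquad\text{on }|\rho|=r.\tag{8}$$

Near $\rho=1$ we have $\Psi(\rho)\le\log\|f_\rho\|_2=(\bar m+o(1))\log r$ as $r\downarrow1$. Since $\sigma>0$ near $0$, we also have $\operatorname{Re}h(\rho)\ge-(\bar\sigma+\frac12)\log r$ for $r\ge1$ in a fixed neighbourhood of $1$. There the left side of (8) is at most $(-\frac12+o(1))\log r$.

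Outside that neighbourhood, $\Psi-\operatorname{Re}h$ is at most a negative constant on the unit circle. Radial continuity, which is uniform in the angle, now proves (8).

**Step 4: truncation.** Expand $G_\rho=e^{-Nh(\rho)}F_\rho=\sum_{l\ge0}G^{(l)}\rho^l$. Then $G_1=F$, and $G^{(l)}$ has cost at most $l/Q$. Put $P=\sum_{l\le DN}G^{(l)}$. By Cauchy's formula,
$$F-P=\frac1{2\pi i}\oint_{|\rho|=r}\frac{G_\rho\,\rho^{-\lfloor DN\rfloor-1}}{\rho-1}\,d\rho .$$
Therefore
$$|F-P|\le E:=\frac{r^{1-DN}}{r-1}\cdot\frac1{2\pi}\int_{-\pi}^\pi e^{-N\operatorname{Re}h(re^{i\varphi})}\,U_{re^{i\varphi}}\,d\varphi .$$
Both $P$ and $E$ have cost at most $DN/Q$. By (6) and (8), $\mathbb EE\le\frac{3r}{r-1}e^{-c_1N}$. ∎

### C.3 Iterating the Step

By (2), $W_{\tau+\Delta}=W_\tau-\Delta|W_\tau'|+\zeta\Delta+O(\Delta^2)$. Since $a\Delta\to\infty$ and $\Delta\to0$, we may fix $a$ so large that the cost in Lemma 14 is at most $NW_{\tau+\Delta}(\theta)$ for all $\tau\le2-\Delta$. We also require $\Delta<2-\pi/2$.

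Say that $\tau$ is *attained* if there is a $C$ such that, for each $\epsilon\in(0,1/e)$, there are $K\in[\log(1/\epsilon),C\log^C(1/\epsilon)]$ and a function $Z(z,\omega)\in\mathbb Z_{2a}$ of $K$ bits and a finite uniform seed, with these properties.

- Given $z$, the variable $Z$ is uniform over the residues with the same parity as $z$.
- For each frequency $\theta$, the function $e^{i\theta Z}$ has a sandwich of degree at most $W_\tau(\theta)K$ and error at most $\epsilon$.

*The value $0$ is attained.* Take $Z=2\omega+\sum_jz_j$, with $\omega$ uniform in $\mathbb Z_a$. For $|\theta|\ge\theta_0$, the exact expansion has degree at most $K\le W_0(\theta)K$. For $|\theta|<\theta_0$, truncate $\prod_j(1+(e^{i\theta}-1)z_j)$ at degree $\zeta K$. The pointwise error is at most $2^K\theta_0^{\zeta K}=2^{-K}$.

*If $\tau\le2-\Delta$ is attained, so is $\tau+\Delta$.* Take $N=\Theta(\log(1/\epsilon))$, a multiple of $b$ and at least $\log(1/\epsilon)$, so that Lemma 14 has error at most $\epsilon/2$ for every frequency. Let $Z_1,\dots,Z_N$ be independent copies of the construction for $\tau$, with error $\epsilon'$, each on $K'$ bits. Set
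$$Z=2\omega+\sum_j|Z_j|,$$
with a fresh $\omega$ uniform in $\mathbb Z_a$. This uses $K=NK'$ bits and has the first property. The $Z_j$ are independent and uniform on $\mathbb Z_{2a}$.

Let $(P,E)$ be the sandwich from Lemma 14. By (1), a character of cost $c$ in $(Z_1,\dots,Z_N)$ has a sandwich of degree at most $cK'$ and error at most $(1+\epsilon')^N-1$. Summing over characters gives sandwiches $(\tilde P,E_P)$ for $P$ and $(\tilde E,E_E)$ for $E$. Then
$$|F-\tilde P|\le\operatorname{Re}\tilde E+E_E+E_P,$$
and all these polynomials have degree at most $W_{\tau+\Delta}(\theta)K$. Multiplying $\tilde P$ by $e^{2i\theta\omega}$ gives a sandwich for $e^{i\theta Z}$.

The functions $P$ and $E$ have $L^1$ norm at most $2$. So the absolute values of the Fourier coefficients of each sum to at most $2(2a)^N$. Hence $\epsilon'=e^{-C'N}$, for a large constant $C'$, makes the total error at most $\epsilon$. With this choice $K$ remains polylogarithmic in $1/\epsilon$.

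After a number of steps depending only on $\zeta$, some $\tau\in[\pi/2,2]$ is attained. For this value, $W_\tau(\pi/2)\le3\zeta$. Since $a$ is even, $\pi/2$ is a frequency. Take $g=\cos(\pi Z/2)$ and the real part of its approximating polynomial. Replacing $\zeta$ by $\zeta/3$ proves Lemma 12. ∎

## D Proof of Theorem 10

### D.1 The Upper Bound

If $j^*=0$, rank at random. Otherwise let $u=Q(1-j^*)$, which is positive because $\mu((0,\infty))>\kappa$. For $S\sim\mu$,
$$\mathbb E\min(S,u)=I(j^*)+j^*u\ge j^*u .$$

Write $\mathbb E_+$ and $\mathbb E_-$ for expectations over the two classes. Consider the convex objective
$$J(v)=\mathbb E_+(1-\langle v,x\rangle)_++\epsilon^{-1}\mathbb E_-\langle v,x\rangle_+ .$$
With $\eta=\epsilon u$, the promised vector $w$ satisfies $J(w/u)\le1-j^*+\epsilon$. Stochastic gradient descent over $\|v\|\le d/u$ finds, in polynomial time and with probability $2/3$, a vector with $J(v)\le1-j^*+2\epsilon$.

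Mark each point with probability $\min(1,\langle v,x\rangle_+)$. This marks a fraction $j'\ge j^*-2\epsilon$ of the positives and a fraction $O(\epsilon)$ of the negatives. Rank the marked points first and break ties at random. The loss is at most
$$\frac{(\kappa-j')_+}{\kappa}\cdot\frac{1-p}{1-pj'}+O(\epsilon)\le\operatorname{val}(\mu)+O(\epsilon).$$
The constants depend only on $p$ and $\kappa$. Rescaling $\epsilon$ proves the first part. ∎

### D.2 The Lower Bound

We may assume $j^*<\kappa$. Let $\nu$ be the normalized law of the lowest $1-j^*$ fraction of $\mu$. By the definition of $j^*$ and the continuity of $I$, its mean $m$ is at most $0$.

Suppose a learner running in time $d^r$ achieves loss $\operatorname{val}(\mu)-\epsilon$. Put $\eta'=\eta/4$. We use the learner to contradict Assumption 9.

**Shaping the scores.** Let $G$ be standard normal, and choose a function $\phi$ such that $m+\phi(G)$ has law $\nu$. Then $\phi(G)$ has mean zero. So some finite Hermite sum $\sum_{i=1}^\ell c_i\mathrm{He}_i(G)/i!$ is within $\eta'/2$ of $\phi(G)$ in $L^2$. Define
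$$F(g_1,\dots,g_L)=\sum_{i=1}^\ell c_iL^{-i/2}e_i(g_1,\dots,g_L),$$
where $e_i$ is the $i$th elementary symmetric polynomial. For large $L$ this function has two properties.

- *For independent uniform signs, the law of $m+F$ is within $\eta'$ of $\nu$ in $W_1$.* On signs, $(i+1)e_{i+1}=e_1e_i-(L-i+1)e_{i-1}$. So $i!L^{-i/2}e_i$ is a polynomial in $e_1/\sqrt L$ whose coefficients tend to those of $\mathrm{He}_i$. The central limit theorem and bounded second moments give convergence in $W_1$.
- *If the inputs lie in $\{0,\pm1\}$ and at most $L^{1/4}$ are nonzero, then $|F|\le\eta'$.* This holds because $|e_i|\le L^{i/4}$.

Apply Lemma 12 with $\zeta=\min\{1/2,c/(2\ell r)\}$ and error $L^{-\ell-1}$. As $L$ grows, $K$ tends to infinity but is polylogarithmic in $L$. So for large $L$, Assumption 9 applies to $K$, and $\delta L^{1/4}>cK$.

Feed $F$ with $L$ copies of $g$ on disjoint blocks of $K$ bits, with independent seeds. By (1), the composed function has a sandwich $(P,E)$ of degree at most $D=\lfloor\zeta\ell K\rfloor$ and error $O(1/L)$. Its degree within each block is below $K$. So the error is unchanged if we condition on the parities of the blocks. Fix $L$ so that this error is at most $\eta'/2$.

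Define the polynomial
$$S=m+P-E-\eta' .$$
Then $S\le m+F-\eta'$ everywhere, and the difference is at most $2E$. Consequently:

**(a)** If at most $L^{1/4}$ blocks have even parity, then $S\le0$.

**(b)** If all blocks are uniform with even parity, then the law of $S$ is within $3\eta'$ of $\nu$.

All parameters so far are constants. We now let the secret length $N$ grow.

**Generating examples.** Draw a label, positive with probability $p$. A positive is *exposed* with probability $j^*$. For an exposed point, draw an atom from the top $j^*$ fraction of $\mu$ and output its indicator in a reserved group of coordinates. All other coordinates are zero.

Every other point is a *core* point, and its reserved coordinates are zero. For each of its $L$ blocks, take a fresh parity sample $(i_1,\dots,i_K,\beta)$ and a fresh seed. Choose uniform masks $\rho_1,\dots,\rho_K\in\mathbb F_2$ subject to
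$$\sum_t\rho_t=\begin{cases}\beta&\text{for a positive,}\\ \beta+1&\text{for a negative.}\end{cases}$$

For each set of at most $D$ of the $LK$ positions, include as features the one-hot encoding of all the seeds together with the pairs $(i_t,\rho_t)$ at those positions. The dimension is $d=\Theta(N^D)$. The learner therefore consumes $O(d^r)=O(N^{cK/2})$ parity samples.

**Random bits.** If the bits $\beta$ are uniform, then the features of a core point are independent of its label. Exposed points have mass $pj^*$. So the top mass $\kappa p$ of any scorer contains core mass at least $p(\kappa-j^*)$. A fraction $(1-p)/(1-pj^*)$ of that mass is negative. Every scorer thus has loss at least $\operatorname{val}(\mu)$.

**Planted bits.** Suppose the secret is $v$, and define hidden bits $z_t=\rho_t+v_{i_t}$. Each block is uniform given its parity. A block with an unflipped sample is even for a positive and odd for a negative.

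Every monomial of degree at most $D$ in the hidden bits, with a coefficient depending on the seeds, is a linear function of the features. So some $w$ with bounded entries gives each core point the score $S$ and each exposed point the value of its atom. In particular $\|w\|=O(\sqrt d)\le d$.

Call a negative *spoiled* if more than $L^{1/4}$ of its samples were flipped. This has probability at most $2^LN^{-\delta L^{1/4}}=O(N^{-cK})$. Let $\mathcal D_v$ be the distribution of examples with the negative class conditioned on being unspoiled.

By (a), every negative in $\mathcal D_v$ has score at most $0$. A core positive has a flipped sample with probability $o(1)$, and $S$ is bounded. So by (b), $\mathcal D_v$ is $(\mu,\eta)$-separable for large $N$.

The entire generated sample is within $o(1)$ in total variation of an i.i.d. sample from $\mathcal D_v$. Hence, with probability at least $2/3-o(1)$, the learner returns a scorer with loss at most $\operatorname{val}(\mu)-\epsilon$ on $\mathcal D_v$.

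**The distinguisher.** Run the learner, enforcing the time bounds on it and on its output. Estimate the loss of the output on a constant number of fresh examples. By the Dvoretzky–Kiefer–Wolfowitz inequality, applied to the scores of each class after random tie-breaking, the estimate can be made accurate to $\epsilon/3$ with probability $0.99$. Accept if it is below $\operatorname{val}(\mu)-\epsilon/2$.

This test runs in polynomial time and uses at most $N^{cK}$ parity samples. It accepts planted bits with probability at least $0.65-o(1)$ and random bits with probability at most $0.01$. This contradicts Assumption 9. ∎
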